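\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\expn}{\operatorname{e}}
\providecommand{\diag}{\operatorname{diag}}
\newcommand{\nt}[1]{\|#1\|_{L^2_T}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\Err}{\mathcal E}
\newcommand{\kmax}{\overline k}
\newcommand{\kmin}{\underline k}
\newtheorem{remark}{Remark}

\begin{document}

\title{$L^2_T$-error bounds for time-limited balanced truncation without exponential dependence on the truncated states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited balanced truncation is a model order reduction method for linear systems that are only of interest on an interval $[0,T]$. Redmann bounded its $L^2_T$-error by the truncated time-limited singular values multiplied by exponential factors, whose exponents involve both the retained and the truncated states. We embed this bound in a family of bounds for the same reduced model. At the price of one computable additive term, the truncated states disappear from the exponent. For asymptotically stable state-space symmetric systems, no exponential factor is needed: the error at order $r$ is at most $48(r+1)^2$ times the sum of the truncated singular values, for every $T$ and every original dimension. Examples show that in general the additive term cannot be dropped and the remaining exponential rate cannot be lowered, and that the best constant for symmetric systems grows at least like $r^{1/3}$.
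\end{abstract}

\setlength{\parindent}{0pt}

\section{Introduction}\label{secintro}

Spatial discretizations of heat conduction, flow or vibration problems often have so many states that repeated simulations are too expensive. Model order reduction provides small surrogates for such systems. Since a simulation stops at some time $T$, it is natural to ask for accuracy on $[0,T]$ only.\smallskip

Let $0<T<\infty$ and consider a completely reachable and observable system
\begin{align}\label{fom}
\dot x_o(t)=A_ox_o(t)+B_ou(t),\quad x_o(0)=0,\quad y(t)=C_ox_o(t)
\end{align}
with $A_o\in\mathbb R^{n\times n}$, $B_o\in\mathbb R^{n\times m}$, $C_o\in\mathbb R^{p\times n}$ and $\nt{u}^2:=\int_0^T\|u(t)\|_2^2\,dt<\infty$. Stability is not required unless we say so. We call (\ref{fom}) \emph{symmetric} if $A_o=A_o^\top<0$ and $C_o=B_o^\top$. Time-limited balanced truncation (BT), due to Gawronski and Juang \cite{GJ}, is built on the Gramians
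\begin{align*}
P_T=\int_0^T\expn^{A_ot}B_oB_o^\top\expn^{A_o^\top t}dt,\qquad
Q_T=\int_0^T\expn^{A_o^\top t}C_o^\top C_o\expn^{A_ot}dt.
\end{align*}
There is an invertible matrix $S$ with $SP_TS^\top=S^{-\top}Q_TS^{-1}=\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$, where $\sigma_1\geq\ldots\geq\sigma_n>0$ are the time-limited singular values, see \cite{antoulas}. The reduced order model (ROM) of order $1\leq r<n$ keeps the first $r$ states of $(A,B,C):=(SA_oS^{-1},SB_o,C_oS^{-1})$. We write $y_r$ for its output, $\tilde\sigma_1>\ldots>\tilde\sigma_\kappa$ for the distinct values among $\sigma_{r+1},\ldots,\sigma_n$, and
\begin{align*}
\Err:=\sup_{\nt{u}=1}\nt{y-y_r},\qquad \varsigma:=\tilde\sigma_1+\ldots+\tilde\sigma_\kappa.
\end{align*}

For unrestricted BT of stable systems ($T=\infty$), Enns and Glover \cite{enns,glover} proved $\Err\leq2\varsigma$. In the time-limited case, $\mathcal H_2$-type bounds are given in \cite{DK,RK} and large-scale algorithms in \cite{kuerschner}. An $\mathcal H_\infty$-bound is available if the Gramians, and with them the ROM, are modified \cite{GA}. The closest earlier result, and the best $L^2_T$-bound of Enns--Glover type that we know for the unmodified method, is Redmann's \cite[Theorem 2.2]{redmann}:
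\begin{align}\label{oldbound}
\Err\leq2\sum_{i=1}^\kappa\tilde\sigma_i\,c_{T,i},\qquad c_{T,i}=\expn^{k_i(0)T/2}.
\end{align}
The rates $k_i(0)$ are defined in (\ref{defk}) below. They are nondecreasing in $i$ and the last one involves all $n$ states. A state with a tiny singular value can therefore dominate (\ref{oldbound}). Even for symmetric systems, $c_{T,\kappa}$ can be arbitrarily close to $\expn^{n^2/2}$.\smallskip

Our main result, Theorem \ref{mainthm}, gives a family of bounds that contains (\ref{oldbound}). One consequence (Corollary \ref{corgeneral}) is
\begin{align*}
\Err\leq\expn^{(1+\kmax T)/2}\big(2\varsigma+\sqrt T\varepsilon\big),
\end{align*}
where the rate $\kmax\leq k_1(0)$ involves only the retained states and $\varepsilon$ measures the truncated part of the terminal terms in the Lyapunov equations, see (\ref{defeps}). In further versions, the exponential is replaced by a polynomial in $\kmax T$ times a quantity computed from the ROM, or it multiplies only the square of the bracket. For symmetric systems, we obtain $\Err\leq48(r+1)^2\varsigma$ (Corollary \ref{corsym}). Section \ref{secexamples} complements these results by lower bounds.

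\section{Reduced system and refined error bounds}\label{secbounds}

With $F:=\expn^{AT}B$ and $G:=C\expn^{AT}$, the balanced realization satisfies
\begin{align}\label{lyap}
A\Sigma+\Sigma A^\top+BB^\top=FF^\top,\qquad A^\top\Sigma+\Sigma A+C^\top C=G^\top G.
\end{align}
We split its state $x$ and all matrices after the index $r$,
\begin{align*}
x=\smat{x_1\\x_2},\ A=\smat{A_{11}&A_{12}\\A_{21}&A_{22}},\ B=\smat{B_1\\B_2},\ F=\smat{F_1\\F_2},\ C=\smat{C_1&C_2},\ G=\smat{G_1&G_2},
\end{align*}
and $\Sigma=\diag(\Sigma_1,\Sigma_2)$. The ROM reads
\begin{align}\label{rom}
\dot x_r(t)=A_{11}x_r(t)+B_1u(t),\quad x_r(0)=0,\quad y_r(t)=C_1x_r(t).
\end{align}
Its own reachability and observability Gramians on $[0,T]$ are denoted by $P_r$ and $Q_r$. In general they differ from $\Sigma_1$.\smallskip

Let $r_0=r$, let $r_i$ be $r_{i-1}$ plus the multiplicity of $\tilde\sigma_i$ in $\Sigma_2$, and let $E_i$ consist of the first $r_i$ columns of $I_n$. We regularize the truncated block of the Gramian. For $\delta\geq0$, set $\Pi:=\diag(0,\Sigma_2^{-1})$, $\Sigma(\delta):=\Sigma+\delta^2\Pi$ and
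\begin{align}\label{defk}
k_i(\delta):=\max\big\{\|G\Sigma(\delta)^{-\frac12}E_i\|_2^2,\ \|F^\top\Sigma(\delta)^{-\frac12}E_i\|_2^2\big\},\qquad k(\delta):=k_\kappa(\delta).
\end{align}
Note that $k_i(\delta)\leq k(\delta)$, and that $k(\delta)>0$ because $F\neq0$.\smallskip

The proofs use auxiliary systems $(\bar A,\bar B,\bar C)$ of order $n$ for which
\begin{align}\label{lyapineq}
\begin{aligned}
E_i^\top\big(\bar A\Sigma+\Sigma\bar A^\top+\bar B\bar B^\top-\lambda_i\Sigma-\beta^2\Pi\big)E_i&\leq0,\\
E_i^\top\big(\bar A^\top\Sigma+\Sigma\bar A+\bar C^\top\bar C-\lambda_i\Sigma-\beta^2\Pi\big)E_i&\leq0
\end{aligned}
\end{align}
holds for $i=1,\ldots,\kappa$ with some $\lambda_i,\beta\geq0$. Their input, state and output are $\bar u$, $\bar x$ and $\bar y$, and $\bar y_r$ is the output after truncation to the first $r$ states. All initial states are zero. The case $\beta=0$ is covered by the argument of \cite{redmann}; see \cite{SR} for an earlier time domain analysis with Lyapunov inequalities. We repeat the argument because we need it for inequalities.

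\begin{lemma}\label{lemknown}
If (\ref{lyapineq}) holds with $\beta=0$, then
\begin{align*}
\nt{\bar y-\bar y_r}\leq2\sum_{i=1}^\kappa\tilde\sigma_i\expn^{\lambda_iT/2}\nt{\bar u}.
\end{align*}
\end{lemma}
\begin{proof}
First let $\kappa=1$, $\sigma=\tilde\sigma_1$ and $\lambda=\lambda_1$. Let $\bar x_r$ be the state of the truncated system, $x_\pm=\smat{\bar x_1\pm\bar x_r\\ \bar x_2}$ and $g=\bar A_{21}\bar x_r+\bar B_2\bar u$. Then $\bar Cx_-=\bar y-\bar y_r$,
\begin{align*}
\dot x_-=\bar Ax_-+\smat{0\\g}\quad\text{and}\quad\dot x_+=\bar Ax_++2\bar B\bar u-\smat{0\\g}.
\end{align*}
From (\ref{lyapineq}) and $4a^\top\bar u-\|a\|_2^2\leq4\|\bar u\|_2^2$ with $a=\bar B^\top\Sigma^{-1}x_+$, we get
\begin{align*}
\tfrac{d}{dt}\,x_-^\top\Sigma x_-&\leq\lambda x_-^\top\Sigma x_--\|\bar y-\bar y_r\|_2^2+2\sigma\bar x_2^\top g,\\
\tfrac{d}{dt}\,x_+^\top\Sigma^{-1}x_+&\leq\lambda x_+^\top\Sigma^{-1}x_++4\|\bar u\|_2^2-2\sigma^{-1}\bar x_2^\top g.
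\end{align*}
Hence $V=x_-^\top\Sigma x_-+\sigma^2x_+^\top\Sigma^{-1}x_+$ satisfies $\dot V\leq\lambda V-\|\bar y-\bar y_r\|_2^2+4\sigma^2\|\bar u\|_2^2$. Multiplying by $\expn^{\lambda(T-t)}$ and integrating over $[0,T]$ gives the claim. For general $\kappa$, the $i$th pair in (\ref{lyapineq}) only involves the truncation of order $r_i$, since $\Sigma$ is diagonal. The case just treated therefore applies to each step from $r_i$ to $r_{i-1}$, and we add the errors.
\end{proof}

The next lemma shows that a defect $\beta^2\Pi$, however large, costs only an additive term. The reason is that it can be absorbed by damping the truncated states, which leaves the ROM unchanged.

\begin{lemma}\label{lemdefect}
If (\ref{lyapineq}) holds, then
\begin{align*}
\nt{\bar y-\bar y_r}\leq2\sum_{i=1}^\kappa\tilde\sigma_i\expn^{\lambda_iT/2}\nt{\bar u}
+\beta\Big(\int_0^T\expn^{\lambda_\kappa(T-t)}\bar x^\top(t)\Pi\bar x(t)\,dt\Big)^{\frac12}.
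\end{align*}
\end{lemma}
\begin{proof}
Let $K=\beta^2\diag(0,\Sigma_2^{-2})$, so that $K\Sigma=\Sigma K=\beta^2\Pi$. The system $(\bar A-K,\bar B,\bar C)$ satisfies (\ref{lyapineq}) with $\beta=0$ and has the same truncation of order $r$ as $(\bar A,\bar B,\bar C)$. If $x_K$ is its state for the input $\bar u$, then Lemma \ref{lemknown} bounds $\nt{\bar Cx_K-\bar y_r}$ by the first term of the claim. The difference $z=\bar x-x_K$ solves $\dot z=(\bar A-K)z+K\bar x$, $z(0)=0$. By (\ref{lyapineq}) for $i=\kappa$,
\begin{align*}
\tfrac{d}{dt}\,z^\top\Sigma z&\leq\lambda_\kappa z^\top\Sigma z-\|\bar Cz\|_2^2-\beta^2z^\top\Pi z+2\beta^2z^\top\Pi\bar x\\
&\leq\lambda_\kappa z^\top\Sigma z-\|\bar Cz\|_2^2+\beta^2\bar x^\top\Pi\bar x.
\end{align*}
We multiply by $\expn^{\lambda_\kappa(T-t)}\geq1$ and integrate. This bounds $\nt{\bar Cz}=\nt{\bar y-\bar Cx_K}$ by the second term.
\end{proof}

We can now prove the main result. For parts (b)--(d), we shift $A$ and enlarge $B$ and $C$. Both devices have been used to define other reduction methods, see \cite{sznaier} and \cite{GA}, respectively. Here they occur only in the proof. They produce an intermediate reduced state that is driven by the exact state, in the spirit of the elliptic projection in the analysis of Galerkin methods \cite{wheeler}.

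\begin{theorem}\label{mainthm}
Let (\ref{fom}) be completely reachable and observable, $T>0$, $1\leq r<n$ and $\delta\geq0$. Set $k=k(\delta)$, $L=1+kT$ and $\theta=2\varsigma+\delta$. Then the error of the ROM (\ref{rom}) satisfies the following bounds.
\begin{itemize}
\item[(a)] $\Err\leq2\sum_{i=1}^\kappa\tilde\sigma_i\expn^{k_i(\delta)T/2}+\,\delta\sqrt{\expn^{kT}-1}$.\smallskip
\item[(b)] $\Err\leq\sqrt{L(1+\rho kT)}\;\theta$, where $\rho=\min\{\lambda_{\max}(\Sigma_1^{-1}P_r),\lambda_{\max}(\Sigma_1^{-1}Q_r)\}$.\smallskip
\item[(c)] $\Err\leq2L(1+k\gamma)\,\theta$, where $\gamma=\int_0^T\|D\expn^{A_{11}t}D\|_2\,dt$ and $D=(I+\Sigma_1/\theta)^{-\frac12}$.\smallskip
\item[(d)] $\Err\leq4L\theta$ if (\ref{fom}) is symmetric.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\nt{u}=1$. For $t\leq T$ and $a\in\mathbb R^n$, the Cauchy--Schwarz inequality applied to $a^\top x(t)=\int_0^ta^\top\expn^{A(t-s)}Bu(s)\,ds$ gives $(a^\top x(t))^2\leq a^\top\Sigma a$. Choosing $a=\Sigma^{-1}x(t)$ yields
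\begin{align}\label{energy}
x^\top(t)\Pi x(t)\leq x^\top(t)\Sigma^{-1}x(t)\leq1,\qquad t\in[0,T].
\end{align}
Moreover, (\ref{defk}) implies
\begin{align}\label{FGbound}
E_i^\top\big(FF^\top-k_i(\delta)\Sigma(\delta)\big)E_i\leq0,\qquad E_i^\top\big(G^\top G-k_i(\delta)\Sigma(\delta)\big)E_i\leq0.
\end{align}

\emph{Part (a).} By (\ref{lyap}) and (\ref{FGbound}), the system $(A,B,C)$ satisfies (\ref{lyapineq}) with $\lambda_i=k_i(\delta)$ and $\beta^2=k\delta^2$. Lemma \ref{lemdefect} and (\ref{energy}) give the result.\smallskip

\emph{Part (b).} We choose
\begin{align*}
\bar A=A-kI,\quad\bar B=\begin{bmatrix}B&\sqrt k\,\Sigma^{\frac12}\end{bmatrix},\quad
\bar C=\begin{bmatrix}C\\ \sqrt k\,\Sigma^{\frac12}\end{bmatrix},\quad
\bar u=\begin{bmatrix}u\\ \sqrt k\,\Sigma^{-\frac12}x\end{bmatrix}.
\end{align*}
Then $\bar A\Sigma+\Sigma\bar A^\top+\bar B\bar B^\top=FF^\top-k\Sigma\leq k\delta^2\Pi$, and likewise for the second equation. Thus (\ref{lyapineq}) holds with all $\lambda_i=0$ and $\beta^2=k\delta^2$. We have $\bar x=x$, and $\nt{\bar u}^2\leq L$ by (\ref{energy}). The state $\hat x$ of the truncated auxiliary system solves
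\begin{align}\label{xhat}
\dot{\hat x}=A_{11}\hat x+B_1u+k\xi_1,\qquad\text{where }\ \xi=\smat{\xi_1\\ \xi_2}:=x-\smat{\hat x\\0}.
\end{align}
Since $\bar y-\bar y_r=\bar C\xi$, Lemma \ref{lemdefect} and (\ref{energy}) show
\begin{align}\label{xibound}
\nt{C\xi}^2+k\nt{\Sigma^{\frac12}\xi}^2\leq\big(2\varsigma\sqrt L+\delta\sqrt{kT}\big)^2\leq L\theta^2.
\end{align}
Let $\Phi(t)=\expn^{A_{11}t}$ and let $*$ denote convolution on $[0,t]$. Subtracting (\ref{rom}) from (\ref{xhat}) gives
\begin{align}\label{split}
x_r=x_1-\xi_1-k\,\Phi*\xi_1,\qquad y-y_r=C\xi+k\,C_1\Phi*\xi_1.
\end{align}
Set $\rho_Q=\lambda_{\max}(\Sigma_1^{-1}Q_r)$. Minkowski's integral inequality yields
\begin{align*}
\nt{C_1\Phi*\xi_1}\leq\int_0^T\big(\xi_1^\top(s)Q_r\xi_1(s)\big)^{\frac12}ds\leq\sqrt{\rho_QT}\,\nt{\Sigma^{\frac12}\xi}.
\end{align*}
Together with (\ref{xibound}), (\ref{split}) and the Cauchy--Schwarz inequality in $\mathbb R^2$, this proves (b) with $\rho_Q$ in place of $\rho$.

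The dual system $(A^\top,C^\top,B^\top)$ is balanced with the same $\Sigma$ and $k$, while $P_r$ and $Q_r$ change roles. Define $[a,b]:=\int_0^Ta^\top(T-t)b(t)\,dt$. Since $[v,W*u]=[W^\top*v,u]$ for every matrix kernel $W$, the dual system also has the same error $\Err$. This completes (b).\smallskip

\emph{Part (c).} The leading block of (\ref{FGbound}) is $F_1F_1^\top\leq k\Sigma_1$. With (\ref{lyap}), (\ref{xhat}) and $x_1=\hat x+\xi_1$, we find
\begin{align*}
\tfrac{d}{dt}\,\hat x^\top\Sigma_1^{-1}\hat x&\leq\|u\|_2^2+k\hat x^\top\Sigma_1^{-1}\hat x+2k\hat x^\top\Sigma_1^{-1}\xi_1\\
&=\|u\|_2^2+kx_1^\top\Sigma_1^{-1}x_1-k\xi_1^\top\Sigma_1^{-1}\xi_1.
\end{align*}
Integration and (\ref{energy}) lead to
\begin{align}\label{xiinv}
k\nt{\Sigma_1^{-\frac12}\xi_1}^2\leq L.
\end{align}
Now drive the dual system by an input $v$ with $\nt{v}=1$ and mark its trajectories by a superscript $d$. They satisfy (\ref{energy}), (\ref{xibound}), (\ref{split}) and (\ref{xiinv}) with the dual matrices. In particular,
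\begin{align*}
\Phi^\top C_1^\top*v=x_r^d=x_1^d-\xi_1^d-k\,\Phi^\top*\xi_1^d.
\end{align*}
By (\ref{split}), we have $[v,y-y_r]=[v,C\xi]+k[x_r^d,\xi_1]$, and hence
\begin{align*}
[v,y-y_r]=[v,C\xi]+k[x_1^d,\xi_1]-k[\xi_1^d,\xi_1]-k^2[\xi_1^d,\Phi*\xi_1].
\end{align*}
By (\ref{energy}) and (\ref{xibound}), the sum of the first two terms has modulus at most
\begin{align*}
\big(1+k\nt{\Sigma_1^{-\frac12}x_1^d}^2\big)^{\frac12}\sqrt L\,\theta\leq L\theta.
\end{align*}
The third term has modulus at most $L\theta$ by (\ref{xiinv}) for $\xi^d$ and (\ref{xibound}) for $\xi$. Therefore,
\begin{align}\label{remainder}
|[v,y-y_r]|\leq2L\theta+k^2|[\xi_1^d,\Phi*\xi_1]|.
\end{align}
The same two estimates give $k\nt{\xi_1}^2\leq L\theta$, so that
\begin{align*}
k\nt{D^{-1}\xi_1}^2=k\nt{\xi_1}^2+\tfrac k\theta\nt{\Sigma_1^{\frac12}\xi_1}^2\leq2L\theta,
\end{align*}
and likewise for $\xi_1^d$. By Young's convolution inequality, the last term in (\ref{remainder}) is at most $2k\gamma L\theta$. Taking the supremum over $v$ proves (c).\smallskip

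\emph{Part (d).} Here $P_T=Q_T$, so $Z=S^\top S$ satisfies $ZP_TZ=P_T$. Hence $(P_T^{1/2}ZP_T^{1/2})^2=P_T^2$, which forces $Z=I$. Thus $S$ is orthogonal, $A=A^\top<0$ and $C=B^\top$. We show that the last term in (\ref{remainder}) is now at most $2L\theta$.

For a square integrable $f$, let $\check f$ solve $\dot{\check f}+k\check f=kf$, $\check f(0)=0$. Squaring this equation, or multiplying it by $\check f^\top$, and integrating gives
\begin{align}\label{filter}
\nt{\check f}\leq\nt{f},\qquad\nt{\dot{\check f}}\leq k\nt{f},\qquad\int_0^T\check f^\top f\,dt\geq0.
\end{align}
The map $f\mapsto\check f$ commutes with constant matrices and, if $f(0)=0$, with differentiation. By (\ref{xhat}), the first block of $\dot\xi+k\xi-A\xi$ vanishes. Applying the map, we see that the first block of $k\xi-A\check\xi$ vanishes as well, i.e.,
\begin{align}\label{galerkin}
k\xi_1=E_0^\top A\check\xi.
\end{align}
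The second block of $\check x-\check\xi$ is zero, so $(\check x-\check\xi)^\top(k\xi-A\check\xi)=0$. Using $A\check x=\dot{\check x}-B\check u$ and the symmetry, we rewrite this identity as
\begin{align*}
-\check\xi^\top A\check\xi=k\check x^\top\xi-\dot{\check x}^\top\check\xi+\check u^\top C\check\xi-k\check\xi^\top\xi.
\end{align*}
We integrate and use (\ref{filter}), then (\ref{energy}) and (\ref{xibound}):
\begin{align*}
\nt{(-A)^{\frac12}\check\xi}^2\leq2k\nt{\Sigma^{-\frac12}x}\nt{\Sigma^{\frac12}\xi}+\nt{C\xi}\leq\sqrt{1+4kT}\sqrt L\,\theta\leq2L\theta.
\end{align*}
Let $N=-A_{11}>0$. The matrix $N^{-1/2}E_0^\top(-A)^{1/2}$ has orthonormal rows, so (\ref{galerkin}) implies $\nt{kN^{-1/2}\xi_1}^2\leq2L\theta$. The same is true for $\xi_1^d$. After an orthogonal diagonalization of $N$, convolution with $N\Phi$ consists of scalar convolutions with kernels $\mu\expn^{-\mu t}$, $\mu>0$. It is therefore a contraction on $L^2_T$, and
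\begin{align*}
k^2|[\xi_1^d,\Phi*\xi_1]|=\big|\big[kN^{-\frac12}\xi_1^d,\ (N\Phi)*(kN^{-\frac12}\xi_1)\big]\big|\leq2L\theta.
\end{align*}
Inserting this into (\ref{remainder}) proves (d).
\end{proof}

For $\delta=0$, part (a) is exactly (\ref{oldbound}). The best bound in Theorem \ref{mainthm} is thus never larger than the one in \cite{redmann}. If $A_o$ is Hurwitz, then $k(0)T\to0$ as $T\to\infty$, so the constant $2$ of \cite{enns,glover} is recovered in the limit.\smallskip

We next choose $\delta$ so that the truncated states contribute at most $1$ to $k(\delta)T$. Let $\kmax$ be the larger and $\kmin$ the smaller of the numbers $\|G_1\Sigma_1^{-1/2}\|_2^2$ and $\|F_1^\top\Sigma_1^{-1/2}\|_2^2$, and let
\begin{align}\label{defeps}
\varepsilon:=\max\big\{\|G_2\Sigma_2^{\frac12}\|_2,\ \|F_2^\top\Sigma_2^{\frac12}\|_2\big\}.
\end{align}
In contrast to $k_i(0)$, this quantity contains a positive power of $\Sigma_2$.

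\begin{corollary}\label{corgeneral}
In the setting of Theorem \ref{mainthm}, let $\theta=2\varsigma+\sqrt T\varepsilon$ and $\ell=2+\kmax T$. Then
\begin{align}\label{cor1}
\Err&\leq\expn^{(1+\kmax T)/2}\,\theta,\\ \label{cor2}
\Err&\leq\ell\sqrt{\max\{1,\rho\}}\;\theta\leq\ell\expn^{\kmin T/2}\,\theta,\\ \label{cor3}
\Err&\leq2\ell\,\theta+2\ell^2\expn^{\kmin T/2}\,\frac{\theta^2}{\sigma_r}.
\end{align}
\end{corollary}
\begin{proof}
For $\delta>0$ we have $(\Sigma_2+\delta^2\Sigma_2^{-1})^{-1}\leq\delta^{-2}\Sigma_2$, and hence $k(\delta)\leq\kmax+\varepsilon^2/\delta^2$. The choice $\delta=\sqrt T\varepsilon$ gives $kT\leq1+\kmax T$. This also holds if $\varepsilon=0$, since then $k(0)=\kmax$. Parts (a) and (b) now yield (\ref{cor1}) and the first inequality in (\ref{cor2}).

By duality, we may assume $\kmin=\|G_1\Sigma_1^{-1/2}\|_2^2$. Along solutions of $\dot z=A_{11}z$, equation (\ref{lyap}) gives $\frac{d}{dt}z^\top\Sigma_1z\leq\kmin\,z^\top\Sigma_1z-\|C_1z\|_2^2$, so that
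\begin{align*}
z^\top(t)\Sigma_1z(t)+\int_0^t\|C_1z(s)\|_2^2\,ds\leq\expn^{\kmin t}z^\top(0)\Sigma_1z(0).
\end{align*}
Hence $\rho\leq\expn^{\kmin T}$, which completes (\ref{cor2}), and $\|\Sigma_1^{1/2}\expn^{A_{11}t}\Sigma_1^{-1/2}\|_2\leq\expn^{\kmin t/2}$. Since $\|D\Sigma_1^{-1/2}\|_2\leq\sqrt\theta/\sigma_r$ and $\|\Sigma_1^{1/2}D\|_2\leq\sqrt\theta$, we get $\gamma\leq T\expn^{\kmin T/2}\theta/\sigma_r$. Part (c) then gives (\ref{cor3}).
\end{proof}

\begin{remark}
Grouping the columns in (\ref{defeps}) by singular values gives $\varepsilon^2\leq\sum_i\tilde\sigma_i^2k_i(0)$. Hence (\ref{cor1}) implies
\begin{align*}
\Err\leq\expn^{(1+\kmax T)/2}\sum_{i=1}^\kappa\tilde\sigma_i\big(2+\sqrt{2\log c_{T,i}}\big),
\end{align*}
where the constants of (\ref{oldbound}) appear only under a logarithm. Evaluating $\varepsilon$ requires neither the full transformation $S$ nor inverses of $P_T$ and $Q_T$, because
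\begin{align*}
G_2\Sigma_2G_2^\top&=C_o\expn^{A_oT}P_T\expn^{A_o^\top T}C_o^\top-G_1\Sigma_1G_1^\top,\\
F_2^\top\Sigma_2F_2&=B_o^\top\expn^{A_o^\top T}Q_T\expn^{A_oT}B_o-F_1^\top\Sigma_1F_1.
\end{align*}
\end{remark}

For symmetric systems, the regularized rate can be bounded in terms of $r$ and $T$ alone. This gives a constant that does not depend on the system or on the horizon.

\begin{corollary}\label{corsym}
Let (\ref{fom}) be completely reachable with $A_o=A_o^\top<0$ and $C_o=B_o^\top$. Then, for all $T>0$, $1\leq r<n$ and any number of inputs,
\begin{align*}
\nt{y-y_r}\leq48(r+1)^2\,(\tilde\sigma_1+\ldots+\tilde\sigma_\kappa)\nt{u}.
\end{align*}
\end{corollary}
\begin{proof}
As shown above, $A=A^\top<0$ and $C=B^\top$, so $G=F^\top$. Set $\delta=\sigma_{r+1}$. For a unit vector $a\in\mathbb R^m$, let $P$ be the reachability Gramian of $(A,Ba)$ on $[0,T]$. Then $P\leq\Sigma$, so the $(r+1)$st largest eigenvalue of $P$ is at most $\delta$. Lemma \ref{lemendpoint} yields
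\begin{align*}
T\,a^\top F^\top(\Sigma+\delta I)^{-1}Fa\leq T\,a^\top F^\top(P+\delta I)^{-1}Fa\leq r^2+(r+1)^2.
\end{align*}
We have $\delta\leq\sigma_j$ for $j\leq r$ and $\delta\leq\delta^2/\sigma_j$ for $j>r$. Thus $\Sigma+\delta I\leq2\Sigma(\delta)$, and $L\leq1+2r^2+2(r+1)^2\leq4(r+1)^2$. Since $\theta\leq3\varsigma$, Theorem \ref{mainthm}(d) gives the claim.
\end{proof}

\section{Examples and lower bounds}\label{secexamples}

We examine the bounds on three families of systems, all of which are treated analytically. In this section, $T=1$ and $m=p=1$. Let $h(t)=C\expn^{At}B$ and let $e_j$ be the $j$th unit vector. The functions
\begin{align*}
\phi_j(t)=\sigma_j^{-1/2}C\expn^{At}e_j\quad\text{and}\quad\psi_j(t)=\sigma_j^{-1/2}e_j^\top\expn^{At}B
\end{align*}
form two orthonormal systems in $L^2(0,1)$ with $h(t+s)=\sum_j\sigma_j\phi_j(t)\psi_j(s)$. This is a singular value decomposition of the self-adjoint integral operator $\mathcal H$ with kernel $h(t+s)$. If $\sigma_j$ is simple, then $\psi_j=\pm\phi_j$. If $\sigma_r>\sigma_{r+1}$, then $\phi_1,\ldots,\phi_r$ and $\psi_1,\ldots,\psi_r$ span the same spectral subspace $\mathcal V_r$ of $\mathcal H$, and
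\begin{align}\label{intrinsic}
\kmin=\kmax=\max_{f\in\mathcal V_r,\ \nt{f}=1}f(1)^2,\qquad
\varepsilon^2=\sum_{j>r}\sigma_j^2\phi_j(1)^2=\min_{f\in\mathcal V_r}\nt{h(1+\cdot)-f}^2.
\end{align}
The first example shows that the second term in (\ref{cor3}) is attained up to a power of $\kmax$. In particular, the rate $\kmin T/2$ cannot be replaced by a smaller multiple of $\kmin T$.

\begin{proposition}\label{propexp}
For every $\eta\in(0,\frac12]$ there are minimal systems with Hurwitz $A_o$ for which, with $r=1$ and $\theta=2\varsigma+\varepsilon$, the rate $\kmin=\kmax$ is arbitrarily large, $2\eta<\theta/\sigma_r<6\eta$, and
\begin{align*}
\Err>\frac{\expn^{\kmin/2}}{7\,\kmax^2}\,\frac{\theta^2}{\sigma_r}.
\end{align*}
\end{proposition}
\begin{proof}
We first ignore stability and take $A_o=\diag(\mu,0)$, $C_o=B_o^\top=(\sqrt{2\mu}\expn^{-\mu},\sqrt\eta)$. The matrix $P_T=Q_T$ has the diagonal entries $1-\expn^{-2\mu}$ and $\eta$ and the off-diagonal entry $\sqrt{2\eta/\mu}\,(1-\expn^{-\mu})$. It is balanced by a rotation. Let $(\cos\vartheta,\sin\vartheta)^\top$ be its positive dominant eigenvector. As $\mu\to\infty$, we have $\sigma_1\to1$, $\sigma_2\to\eta$ and $\sqrt\mu\sin\vartheta\to a:=\sqrt{2\eta}/(1-\eta)$. Consequently,
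\begin{align*}
A_{11}=\mu-a^2+o(1),\qquad\mu B_1^2\to\eta a^2\geq2\eta^2,\qquad\varepsilon=\sqrt{\sigma_2}\,|F_2|\to\eta\,\frac{1+\eta}{1-\eta}.
\end{align*}
The limit of $\theta$ thus lies in $[3\eta,5\eta]$, and (\ref{lyap}) gives $\kmin=\kmax=2A_{11}+B_1^2/\sigma_1$. For $u(t)=\expn^{-A_{11}t}$, the reduced output is $y_r(t)=B_1^2\sinh(A_{11}t)/A_{11}$, so that
\begin{align*}
\frac{\nt{y_r}}{\nt{u}}=(1+o(1))\frac{B_1^2\expn^{A_{11}}}{2A_{11}}\geq(4+o(1))\,\eta^2\,\frac{\expn^{\kmin/2}}{\kmax^2}.
\end{align*}
On the other hand, $\nt{y}/\nt{u}\leq\int_0^1|h|\,dt\leq2\expn^{-\mu}+\eta$. As $4/25>1/7$, the claimed inequalities hold for large $\mu$.

Fix such a $\mu$. By the Weierstrass theorem in the variable $\expn^{-t}$, the function $h$ is a $C^1[0,2]$-limit of finite sums $\sum_{j\geq1}a_j\expn^{-jt}$, whose minimal realizations are Hurwitz. The identity $h(t+s)=h(s)+\int_0^th'(\tau+s)\,d\tau$ writes $\mathcal H$ as a rank one operator plus a product of two Hilbert--Schmidt operators. Hence $\mathcal H$ depends continuously on $h\in C^1[0,2]$ in the trace norm. It follows that $\sigma_1$ and $\sigma_2$ converge and $\sum_{j>2}\sigma_j\to0$, so $\varsigma$ converges. With suitable signs, $\phi_1=\mathcal H\psi_1/\sigma_1$ and $\psi_1=\mathcal H\phi_1/\sigma_1$ converge uniformly. Therefore the quantities in (\ref{intrinsic}) converge, as do $C_1B_1=\sigma_1\phi_1(0)\psi_1(0)$, $A_{11}=\frac12(\phi_1(1)^2-\phi_1(0)^2)$ and $\Err$. The strict inequalities persist.
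\end{proof}

In the other two examples, a weak mode is added to a system of order $r$.

\begin{lemma}\label{lemlimit}
Let $s_1,\ldots,s_r$ be distinct points of the open left half-plane that form a set closed under conjugation, and let $\mu>0$ with $-\mu\neq s_j$ for all $j$. Let $\mathcal V$ be the space of real functions in the span of the $\expn^{s_jt}$, and let $w$ be the normalized projection of $\expn^{-\mu t}$ onto $\mathcal V^\perp\subset L^2(0,1)$. Reduce a minimal realization of $h(t)=\sum_j\expn^{s_jt}+\eta\expn^{-\mu t}$ from order $n=r+1$ to order $r$. Then, as $\eta\downarrow0$,
\begin{align*}
\kmax\to\max_{f\in\mathcal V,\ \nt{f}=1}f(1)^2,\qquad\varepsilon/\sigma_n\to|w(1)|,\qquad\rho\to1,
\end{align*}
and $\Err/\sigma_n$ tends to the norm on $L^2(0,1)$ of convolution with $(w*w)'+\mu\,w*w$.
\end{lemma}
\begin{proof}
The operators $\mathcal H$ act on the fixed space $\mathcal V\oplus\mathbb Rw$, and their limit has range $\mathcal V$. Hence $\mathcal V_r\to\mathcal V$ and, up to signs, $\phi_n,\psi_n\to w$. The first two limits follow from (\ref{intrinsic}).

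In the basis $\phi_1,\ldots,\phi_r$, the compression $\mathcal D_r$ of $d/dt$ to $\mathcal V_r$ has the matrix $\Sigma_1^{1/2}A_{11}\Sigma_1^{-1/2}$, and evaluation at zero has the matrix $C_1\Sigma_1^{-1/2}$. Since $\mathcal V$ is invariant under $d/dt$, we obtain $\det(sI-A_{11})\to\prod_j(s-s_j)$ and
\begin{align*}
\lambda_{\max}(\Sigma_1^{-1}Q_r)=\max_{f\in\mathcal V_r,\ \nt{f}=1}\int_0^1(\expn^{t\mathcal D_r}f)(0)^2\,dt\to1.
\end{align*}
By duality, the same holds for $P_r$. With $R=(sI-A)^{-1}$, block inversion shows that the transfer function of the error is
\begin{align*}
\frac{(CRe_n)(e_n^\top RB)}{e_n^\top Re_n}=\sigma_n\,(\mathcal L\phi_n)(s)\,(\mathcal L\psi_n)(s)\,\frac{\det(sI-A)}{\det(sI-A_{11})},
\end{align*}
where $\mathcal L$ is the Laplace transform on $[0,\infty)$. Divided by $\pm\sigma_n$, it converges to $(s+\mu)(\mathcal Lw)(s)^2$, uniformly on a large circle that encloses all poles. Inverting the transform by integration over this circle gives uniform convergence of the kernels on $[0,1]$.
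\end{proof}

The next result shows that $\varepsilon$ cannot be removed from Corollary \ref{corgeneral}, whatever function of $\kmax T$ is placed in front of $\varsigma$. In this family, (\ref{cor1}) is sharp up to an absolute constant.

\begin{proposition}\label{propeps}
There are minimal systems with Hurwitz $A_o$, $n=r+1$, $\kmax\leq1$ and arbitrarily large $M:=\varepsilon/\sigma_n$ such that
\begin{align*}
\tfrac1{24}M\sigma_n\leq\Err\leq\expn\,(2+M)\,\sigma_n,
\end{align*}
while the right-hand side of (\ref{oldbound}) is at least $2\expn^{M^2/2}\sigma_n$.
\end{proposition}
\begin{proof}
Given $\kmax\leq1$, the upper bound is (\ref{cor1}), and the last assertion follows from $k(0)\geq\phi_n(1)^2=M^2$. To construct the systems, we take the $s_j$ among the zeros of
\begin{align*}
\chi(s)=\int_0^1t\expn^{st}dt=\frac{(s-1)\expn^s+1}{s^2}.
\end{align*}
These zeros are nonreal. They are simple, since the numerator has the derivative $s\expn^s$. They satisfy $\int_0^1\expn^{-st}dt=1$, which forces $\operatorname{Re}s<0$.

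The corresponding exponentials span a dense subspace of $\{t\}^\perp\subset L^2(0,1)$. To see this, let $f$ be real and orthogonal to all of them. Then $q(s)=\chi(s)^{-1}\int_0^1f(t)\expn^{st}dt$ is entire, and of order at most one by Hadamard's factorization theorem. The Cauchy--Schwarz inequality gives $q(s)=O(|s|^{1/2})$ on the rays $\arg s\in\{0,\pm\pi/4\}$ and $q(s)=O(|s|^2)$ on the rays $\arg s=\pm3\pi/4$. By the Phragm\'en--Lindel\"of principle, $q$ is a polynomial, and it is constant because of its growth on the positive axis. So $f$ is a multiple of $t$.

Fix $\mu>2$ and let $\{s_1,\ldots,s_r\}$ exhaust the zeros in conjugate pairs. Then $w\to\sqrt3\,t$ in $L^2(0,1)$ as $r\to\infty$, and $w*w\to t^3/2$ uniformly on $[0,1]$. If $f\in\mathcal V$, then both $f$ and $f'$ are orthogonal to $t$. Integration by parts gives
\begin{align*}
|f(1)|=\Big|\int_0^1f\,dt\Big|=\Big|\int_0^1\big(1-\tfrac32t\big)f\,dt\Big|\leq\tfrac12\nt{f}.
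\end{align*}
Similarly, $w'+\mu w\in\mathcal V$ implies $|w(1)|=|\int_0^1(1-\mu t)w\,dt|\to\mu/\sqrt3-\sqrt3/2$. Testing the convolution in Lemma \ref{lemlimit} with the constant function $1$ on both sides bounds its norm from below by
\begin{align*}
\int_0^1\big(1+\mu(1-t)\big)(w*w)(t)\,dt\ \to\ \frac18+\frac\mu{40}.
\end{align*}
Since $\sqrt3/40>1/24$, it suffices to choose first $\mu$ large, then $r$ large, and then $\eta$ small.
\end{proof}

Finally, the factor in Corollary \ref{corsym} cannot be replaced by an absolute constant.

\begin{proposition}\label{propsym}
Let $c(r)$ be the supremum of $\Err/\varsigma$ over all minimal symmetric systems with $m=1$ and $n=r+1$. Then $\liminf_{r\to\infty}r^{-1/3}c(r)>0$.
\end{proposition}
\begin{proof}
In Lemma \ref{lemlimit}, take $s_j=-j\alpha$ and $\mu=(r+1)\alpha$ with $\alpha>0$. The coefficients of $h$ are positive, so $h$ has a minimal symmetric realization. The functions $\expn^{-\alpha t}((1-\expn^{-\alpha t})/\alpha)^j$, $j=0,\ldots,r$, span $\mathcal V\oplus\mathbb Rw$, and the first $r$ of them span $\mathcal V$. They tend to $t^j$ in $C^1[0,1]$ as $\alpha\downarrow0$. Hence $c(r)$ is at least the norm $N_r$ on $L^2(0,1)$ of convolution with $g=(w*w)'$, where $w$ is now the normalized Legendre polynomial of degree $r$ on $[0,1]$, extended by zero.

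Reversing time in the output shows that $N_r$ is the norm of the Hankel operator on $L^2(0,\infty)$ with kernel $g(1-t-s)$. Its symbol is the Fourier transform of $g(1-\cdot)$. Let $\nu=r+\frac12$. The classical formula
\begin{align*}
\hat w(\omega):=\int_0^1w(t)\expn^{-\mathrm i\omega t}dt=(-\mathrm i)^r\expn^{-\mathrm i\omega/2}\sqrt{2\pi\nu/\omega}\;J_\nu(\omega/2),\qquad\omega>0,
\end{align*}
with the Bessel function $J_\nu$ shows that this symbol is $\pm2\pi\mathrm i\,\nu\operatorname{sign}(\omega)J_\nu(|\omega|/2)^2$.

The norm of the Hankel operator with a bounded symbol $\varphi$ is the supremum of $|\frac1{2\pi}\int\varphi(\omega)\hat u(-\omega)\hat v(-\omega)\,d\omega|$ over complex unit vectors $u,v\in L^2(0,\infty)$. It is therefore invariant under increasing affine substitutions in $\omega$, and lower semicontinuous under bounded pointwise convergence of $\varphi$. We substitute $\omega=2\nu+2\nu^{1/3}\zeta$ and use
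\begin{align*}
\sup_{z>0}|J_\nu(z)|\leq\nu^{-1/3},\qquad\nu^{1/3}J_\nu(\nu+\nu^{1/3}\zeta)\to2^{1/3}\operatorname{Ai}(-2^{1/3}\zeta)\quad(\nu\to\infty),
\end{align*}
see \cite{landau} and \cite[(10.19.8)]{dlmf}. It follows that $\liminf\nu^{-1/3}N_r$ is at least the Hankel norm of $2\pi\,2^{2/3}\operatorname{Ai}(-2^{1/3}\zeta)^2$. This function is real and nonconstant, so it does not belong to $\mathcal H_\infty$. By Nehari's theorem, its Hankel norm is its distance to $\mathcal H_\infty$, which is positive.
\end{proof}

In the limit $\eta\downarrow0$, $\alpha\downarrow0$ of the last proof, we have $\rho\to1$ and $k(0)\to\sum_{j=0}^r(2j+1)=(r+1)^2$. Table \ref{table} compares the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|}
\hline
$r$&bound (\ref{oldbound}): $2\expn^{(r+1)^2/2}$&Theorem \ref{mainthm}(b), $\delta=0$: $2+2(r+1)^2$\\
\hline\hline
$2$&$1.80\cdot10^{2}$&$20$\\
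$4$&$5.37\cdot10^{5}$&$52$\\
$6$&$8.73\cdot10^{10}$&$100$\\
$8$&$7.76\cdot10^{17}$&$164$\\
\hline
\end{tabular}
\caption{Limits of the error bounds divided by $\sigma_{r+1}$ for the symmetric systems in Proposition \ref{propsym}.}\label{table}
\end{table}

\section{Conclusions}

We have extended the $L^2_T$-error bound of \cite{redmann} to a family of bounds, without changing the ROM and without further assumptions on the system. The truncated states can be removed from the exponent in exchange for the additive term $\sqrt T\varepsilon$. In general, this term and the exponential rate of the retained states are both unavoidable. For stable symmetric systems, the truncated singular values control the error on every horizon, with a factor that depends only on $r$. The growth of the best such factor lies between $r^{1/3}$ and $r^2$. Its exact order remains open, as do the best powers of $\ell$ in Corollary \ref{corgeneral}.

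\appendix

\section{Endpoint lemma}

The estimate below was used for Corollary \ref{corsym}. It is related to Nikolskii-type inequalities for exponential sums \cite{erdelyi} and to the ridge leverage score bounds for imaginary exponents in \cite{avron}. Its proof rests on the classical total positivity of the kernel $\expn^{-\mu t}$ up to sign, see \cite{karlin}.

\begin{lemma}\label{lemendpoint}
Let $A=A^\top\leq0$, $b\in\mathbb R^n$, $T>0$ and $f=\expn^{AT}b$. Let $p_1\geq\ldots\geq p_n$ be the eigenvalues of $P=\int_0^T\expn^{At}bb^\top\expn^{At}dt$. If $1\leq r<n$, $\delta>0$ and $\delta\geq p_{r+1}$, then
\begin{align*}
T\,f^\top(P+\delta I)^{-1}f\leq r^2+(r+1)^2.
\end{align*}
\end{lemma}
\begin{proof}
By an orthogonal transformation and continuity, we may assume that $A=-\diag(\mu_1,\ldots,\mu_n)$ with $0\leq\mu_1<\ldots<\mu_n$, that all $b_i>0$, and that $\delta>p_{r+1}$. Then $P>0$.

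For $0\leq\nu_1<\ldots<\nu_l$ and $0<t_1<\ldots<t_l$, we claim that
\begin{align*}
a_\nu(T,t):=(-T)^{-l(l-1)/2}\det\big[\expn^{-\nu_iTt_j}\big]_{i,j=1}^l
\end{align*}
is nonnegative and nonincreasing in $T$. This is clear for $l=1$. For $l>1$, extract $\expn^{-\nu_1Tt_j}$ from the $j$th column, take differences of neighboring columns and expand along the first row. With $\nu'=(\nu_2-\nu_1,\ldots,\nu_l-\nu_1)$, this gives
\begin{align*}
a_\nu(T,t)=\expn^{-\nu_1T\sum_jt_j}\prod_{i=2}^l(\nu_i-\nu_1)\int_{t_1}^{t_2}\!\cdots\int_{t_{l-1}}^{t_l}a_{\nu'}(T,s)\,ds_{l-1}\cdots ds_1,
\end{align*}
and the claim follows by induction.

Let $M_l(T)$ be the matrix of all $l\times l$ minors of $P$. By the integral form of the Cauchy--Binet formula, its entry for the index sets $I,J$ is
\begin{align*}
\prod_{i\in I}b_i\prod_{i\in J}b_i\int_{0<t_1<\ldots<t_l<T}\det\big[\expn^{-\mu_it_j}\big]_{i\in I,\,j\leq l}\,\det\big[\expn^{-\mu_it_j}\big]_{i\in J,\,j\leq l}\,dt.
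\end{align*}
The integrand is nonnegative, so this entry is nondecreasing in $T$. After the substitution $t\mapsto Tt$, the integral becomes $T^{l^2}\int_{0<t_1<\ldots<t_l<1}a_{\mu_I}(T,t)\,a_{\mu_J}(T,t)\,dt$. Hence the entry divided by $T^{l^2}$ is nonincreasing. Together, $0\leq TM_l'\leq l^2M_l$ entrywise. The spectral norm is monotone on entrywise nonnegative matrices, so
\begin{align*}
T\|M_l'\|_2\leq l^2\|M_l\|_2=l^2p_1\cdots p_l.
\end{align*}
If $U\in\mathbb R^{n\times l}$ has orthonormal columns, then $\det(U^\top PU)=z^\top M_lz$, where $z$ is the unit vector of the $l\times l$ minors of $U$. We differentiate with respect to $T$ for fixed $U$. Since $P'=ff^\top$, we obtain
\begin{align}\label{compound}
T\det(U^\top PU)\,f^\top U(U^\top PU)^{-1}U^\top f\leq l^2p_1\cdots p_l.
\end{align}
Let $U_1$ consist of orthonormal eigenvectors for $p_1,\ldots,p_r$, and set $f_1=U_1U_1^\top f$ and $f_2=f-f_1$. For $U=U_1$, inequality (\ref{compound}) gives $Tf_1^\top P^{-1}f_1\leq r^2$. If $f_2\neq0$, we also take $U=[U_1,\ f_2/\|f_2\|_2]$. Then $U^\top PU=\diag(p_1,\ldots,p_r,q)$ with some $q>0$, and the left-hand side of (\ref{compound}) is at least $Tp_1\cdots p_r\|f_2\|_2^2$. Thus $T\|f_2\|_2^2\leq(r+1)^2p_{r+1}$. The lemma follows from $f^\top(P+\delta I)^{-1}f\leq f_1^\top P^{-1}f_1+\|f_2\|_2^2/\delta$.
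\end{proof}

\begin{thebibliography}{99}

\bibitem{antoulas} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, Philadelphia, 2005.

\bibitem{avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723, 2018.

\bibitem{enns} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conf. Decision and Control}, pages 127--132, 1984.

\bibitem{erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem{GJ} W.~Gawronski and J.~Juang. Model reduction in limited time and frequency intervals. \emph{Int. J. Syst. Sci.}, 21(2):349--376, 1990.

\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39(6):1115--1193, 1984.

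\bibitem{GA} S.~Gugercin and A.~C. Antoulas. A survey of model reduction by balanced truncation and some new results. \emph{Int. J. Control}, 77(8):748--766, 2004.

\bibitem{karlin} S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem{kuerschner} P.~K\"urschner. Balanced truncation model order reduction in limited time intervals for large systems. \emph{Adv. Comput. Math.}, 2018. arXiv:1707.02839.

\bibitem{landau} L.~J. Landau. Bessel functions: monotonicity and bounds. \emph{J. London Math. Soc.}, 61(1):197--215, 2000.

\bibitem{dlmf} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{DK} I.~Pontes Duff and P.~K\"urschner. Numerical computation and new output bounds for time-limited balanced truncation of discrete-time systems. arXiv:1902.01652, 2019.

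\bibitem{redmann} M.~Redmann. An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478, 2019.

\bibitem{RK} M.~Redmann and P.~K\"urschner. An output error bound for time-limited balanced truncation. \emph{Systems Control Lett.}, 121:1--6, 2018.

\bibitem{SR} H.~Sandberg and A.~Rantzer. Balanced truncation of linear time-varying systems. \emph{IEEE Trans. Automat. Control}, 49(2):217--229, 2004.

\bibitem{sznaier} M.~Sznaier, A.~C. Doherty, M.~Barahona, H.~Mabuchi, and J.~C. Doyle. A new bound of the $\mathcal L_2[0,T]$-induced norm and applications to model reduction. In \emph{Proc. American Control Conference}, 2002.

\bibitem{wheeler} M.~F. Wheeler. A priori $L_2$ error estimates for Galerkin approximations to parabolic partial differential equations. \emph{SIAM J. Numer. Anal.}, 10(4):723--759, 1973.

\end{thebibliography}

\end{document}
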